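\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{dfn}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\fO}{\mathcal O}
\newcommand{\fY}{\mathcal Y}
\newcommand{\fL}{\mathcal L}
\newcommand{\fR}{\mathcal R}
\newcommand{\err}{\mathrm{err}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Stochastic Recursive Law Descent and the Complexity of\\ Nonconvex Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimax problems $\min_x\sup_y \E[y(\xi)\ell(x;\xi)]-V(y)$ in which $\ell$ is a smooth nonconvex loss, $y$ is a bounded likelihood ratio, and the penalty $V$ depends only on the law of $y$. They describe learning under any law-invariant convex risk measure with bounded weights. We determine, up to logarithmic factors, how many stochastic queries are needed to find an $\eps$-stationary point. A new method, which applies recursive variance reduction to the whole distribution of the loss, needs $\tilde\fO(\eps^{-5})$ queries for every such penalty. The exponent is optimal among randomized algorithms, and strong concavity does not lower it: the lower bound holds for one fixed penalty whose curvature is arbitrarily close to that of the $\chi^2$ penalty. So the $\eps^{-3}$ rate of nonconvex-strongly-concave minimax optimization fails for robust learning in general. The exponent is governed by the norm in which the adversary's best response is Lipschitz. For the $L^p$ norm, $1\le p\le2$, the worst-case complexity is $\tilde\Theta(\eps^{-(2p+1)})$. The case $p=1$ gives $\tilde\fO(\eps^{-3})$ for all $\chi^2$-penalized spectral risks.
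\end{abstract}

\section{Introduction}

The subject of this paper is the distributionally robust optimization (DRO) problem
\begin{align}
\min_{x\in\R^d}\Big\{\Phi(x)\triangleq\sup_{y\in\fY}\ \E[y(\xi)\ell(x;\xi)]-V(y)\Big\},\qquad
\fY=\{y:\ 0\le y\le\Lambda,\ \E y=1\}, \label{prob}
\end{align}
where the loss $\ell$ is smooth and possibly nonconvex in $x$. The adversary reweights the data by a likelihood ratio $y$ and pays $V(y)\in[0,\infty]$. Infinite values encode an ambiguity set. The data distribution is unknown, and we take $V$ to be \emph{law invariant}, meaning that it depends only on the law of $y(\xi)$. Then $\Phi(x)$ is a law-invariant convex risk measure of the loss \cite{kusuoka,fs}. Examples are divergence penalties, conditional value-at-risk (CVaR), expectiles, spectral risks, and worst cases over families of these.

Robust learning is a main motivation for the theory of nonconvex-strongly-concave minimax problems. Luo, Ye, Huang and Zhang \cite{sreda} proved that their method SREDA solves such problems with $\fO(\eps^{-3})$ stochastic gradients, the rate of ordinary nonconvex minimization. Their experiment is, after rescaling, problem (\ref{prob}) with a $\chi^2$ penalty on a finite data set.

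That theory, however, gives no bound for (\ref{prob}) that is independent of the size of the data. The variable $y$ has one coordinate per data point. With $n$ points, the stochastic gradient in $y$ has variance of order $n$ in the $L^2$ geometry, and for a continuous population it is a Dirac mass. For smooth divergence penalties one can replace $y$ by a single Lagrange multiplier and recover $\fO(\eps^{-3})$ \cite{qi,chen}. A general penalty has no such reduction. This leaves two questions. What is the complexity of (\ref{prob})? Does strong concavity bring it down to $\eps^{-3}$?

We answer both, using a method that we call Stochastic Recursive Law Descent (SRLD).
\begin{itemize}
\item For every law-invariant penalty, SRLD finds an $\eps$-stationary point with $\tilde\fO(\eps^{-5})$ queries (Theorem \ref{thm:general}).
\item There is one smooth, strongly convex penalty for which every randomized algorithm needs $\tilde\Omega(\eps^{-5})$ queries (Theorem \ref{thm:lower}). It does not depend on $\eps$, and its condition number can be as close to $1$ as we like.
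\item If the adversary's best response is Lipschitz in $L^p$, $1\le p\le 2$, the worst-case complexity is $\tilde\Theta(\eps^{-(2p+1)})$ (Theorems \ref{thm:stable} and \ref{thm:lower}). Strong concavity gives $p=2$. We show that $\chi^2$-penalized spectral risks have $p=1$, so they can be minimized at the rate $\tilde\fO(\eps^{-3})$ (Corollary \ref{cor:spectral}).
\end{itemize}
Table \ref{table} compares these bounds with earlier ones.

\begin{table}[t]
\centering
\caption{Query complexity for problem (\ref{prob}) with nonconvex losses. Only the dependence on $\eps$ is shown, and a tilde hides logarithms. Stationarity refers to the Moreau envelope when $\Phi$ is nonsmooth. The cited results hold under their own regularity assumptions.}\label{table}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
Class of penalties & Upper bound & Lower bound & Reference\\\hline
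Smooth divergence penalties & $\fO(\eps^{-3})$ & -- & \cite{qi,chen}\\\hline
CVaR & $\fO(\eps^{-4})$ & -- & \cite{dd}\\\hline
Law invariant & $\tilde\fO(\eps^{-5})$ & $\tilde\Omega(\eps^{-5})$ & this paper\\\hline
Law invariant, strongly convex & $\tilde\fO(\eps^{-5})$ & $\tilde\Omega(\eps^{-5})$ & this paper\\\hline
Law invariant, stable in $L^p$ & $\tilde\fO(\eps^{-2p-1})$ & $\tilde\Omega(\eps^{-2p-1})$ & this paper\\\hline
Spectral risk with $\chi^2$ penalty & $\tilde\fO(\eps^{-3})$ & -- & this paper\\\hline
\end{tabular}
\end{table}

Section \ref{sec:prelim} fixes the setting and Section \ref{sec:related} discusses earlier work. Section \ref{sec:main} states the algorithm and the results. Section \ref{sec:sketch} outlines the analysis and Section \ref{sec:concl} concludes. Full proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a function of $\xi$, and $W_1$ for the Wasserstein distance. The letter $C$ denotes absolute constants, which may change from line to line. We append an independent uniform variable to $\xi$, so that the probability space has no atoms.

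An algorithm knows $V$ and accesses hidden i.i.d.\ samples $\xi_0,\xi_1,\dots$. A \emph{query} $(i,x)$ returns $\ell(x;\xi_i)$ and $\nabla\ell(x;\xi_i)$. Any sample may be queried any number of times, at adaptively chosen points. We count queries only.

\begin{asm}\label{asm:gap}
We have $\Phi(0)-\inf\Phi\le\Delta$.
\end{asm}
\begin{asm}\label{asm:loss}
Each $\ell(\cdot;\xi)$ has a $1$-Lipschitz gradient. For all $x,\xi,\xi'$ we have $|\ell(x;\xi)-\ell(x;\xi')|\le1$ and $\|\nabla\ell(x;\xi)-\nabla\ell(x;\xi')\|\le1$.
\end{asm}
\begin{asm}\label{asm:law}
The penalty $V:\fY\to[0,\infty]$ is law invariant and not identically infinite, and $1<\Lambda<\infty$.
\end{asm}
Any finite constants in Assumption \ref{asm:loss} can be brought to $1$ by rescaling the objective and $x$.

For a bounded random variable $Z$ let $\rho(Z)=\sup_{y\in\fY}\E[yZ]-V(y)$, so that $\Phi(x)=\rho(\ell(x;\cdot))$. Let $Q_Z$ be the quantile function of $Z$. A \emph{spectrum} is a nondecreasing $\sigma:(0,1)\to[0,\Lambda]$ with integral $1$, and $V(\sigma)$ is the penalty of any $y$ with quantile function $\sigma$. The \emph{spectral risk} is $\fR_\sigma(Z)=\int_0^1\sigma Q_Z$. We also apply $\fR_\sigma$ to laws.

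\begin{dfn}
Let $p\in[1,2]$ and $\kappa\ge1$. The penalty is \emph{$(p,\kappa)$-stable} if, for every $Z$ with $|Z|\le1$, the supremum in $\rho(Z)$ has a unique maximizer $y_Z$, and $\|y_Z-y_{Z'}\|_p\le\kappa\|Z-Z'\|_p$ for all such $Z,Z'$.
\end{dfn}
A closed penalty that is $\mu$-strongly convex in $L^2$ is $(2,\max\{1,1/\mu\})$-stable, because its conjugate has a $1/\mu$-Lipschitz gradient.

The function $\Phi$ need not be differentiable. As in \cite{dd}, we then measure stationarity by the gradient of the Moreau envelope $\Phi_{1/2}(x)=\min_{x'}\Phi(x')+\|x'-x\|^2$. It equals $2(x-\bar x)$, where $\bar x$ is the minimizer.

\begin{lem}\label{lem:basic}
Let Assumptions \ref{asm:loss} and \ref{asm:law} hold.
\begin{enumerate}
\item[(a)] The functional $\rho$ is convex and monotone, $\rho(Z+c)=\rho(Z)+c$ for constants $c$, and $\rho(Z)=\sup_\sigma\{\fR_\sigma(Z)-V(\sigma)\}$. The function $\Phi+\frac12\|\cdot\|^2$ is convex.
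\item[(b)] If $V$ is $(p,\kappa)$-stable, then $\nabla\Phi(x)=\E[y_x\nabla\ell(x;\xi)]$, where $y_x$ is the maximizer in (\ref{prob}). This gradient is $(1+\kappa)$-Lipschitz, and $\|\nabla\Phi(x)\|\le\frac{3+\kappa}2\|\nabla\Phi_{1/2}(x)\|$.
\end{enumerate}
\end{lem}

\section{Related Work}\label{sec:related}

\subsection{Minimax and Robust Optimization}
The dependence of SREDA on the condition number was improved in \cite{sapd,spde}. Lower bounds appear in \cite{zwy,song} for stochastic oracles and in \cite{zhou} for finite sums. These results are stated through the variance or the mean-squared smoothness of the joint stochastic gradient. In (\ref{prob}) both grow with the number of data points.

For convex losses, Levy et al.\ \cite{levy} solve CVaR and $\chi^2$ DRO at a cost independent of the data size. Mehta et al.\ \cite{mehta} treat penalized spectral risks of convex finite sums. For nonconvex losses, smooth divergence penalties have the rate $\fO(\eps^{-4})$ \cite{jin}, and $\fO(\eps^{-3})$ with variance reduction \cite{qi,chen}. CVaR has the rate $\fO(\eps^{-4})$ \cite{dd}; see also \cite{gupte} for optimized certainty equivalents. These nonconvex results reduce the adversary to one scalar. For wider classes of risks there are bounds on estimation \cite{pb,leqi} and consistency results for sampled gradients \cite{tamar,le}. We know of no earlier matching bounds for the whole class (\ref{prob}) with nonconvex losses.

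\subsection{Variance Reduction and Lower Bound Techniques}
Our estimator builds on the recursion of SARAH and SPIDER \cite{sarah,spider}, in the momentum form of STORM \cite{storm}. The closest algorithms are the variance-reduced prox-linear methods of \cite{zx,tpn} for a convex function of a finite vector of expectations. They also reach the exponent $5$, and in that setting a smooth outer function lowers it to $3$ \cite{zx}. A general risk measure depends on the whole law of the loss and is not convex in that law. Theorem \ref{thm:lower} shows that smoothness no longer lowers the exponent.

The lower bound uses the chains, random rotations and bounded reparametrization of \cite{carmon,acdfsw}. Chains with long links appear in \cite{second}, and hiding a sign vector in slightly biased coins is standard \cite{abrw}. The new part is a smooth risk functional that responds to a bias of size $\eps^p$ with a gradient of size about $\eps$.

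\section{Algorithms and Main Results}\label{sec:main}

\subsection{Stochastic Recursive Law Descent}
The weight that the adversary gives to a sample is determined by its loss and by the law of the loss. SRLD therefore tracks this law in place of $y$.

Fix a reference sample $\xi_0$ and put $r(x;\xi)=\ell(x;\xi)-\ell(x;\xi_0)$. Then $|r|\le1$, $\|\nabla r\|\le1$, and $\nabla r$ is $2$-Lipschitz. Let $P_t$ be the law of $r(x_t;\xi)$. For $j\ge0$ define
\[
e_j(z)=\cos\big(j\pi(z+1)/2\big),\qquad X_j(x;\xi)=e_j(r(x;\xi))\,\big(1,\nabla r(x;\xi)\big)\in\R^{1+d}.
\]
Given a step length $\eta\le1/2$ and an accuracy $\delta\le1$, write $\bar j=\max\{j,1\}$ and set
\begin{align}
\beta_j=\min\{1,\bar j\eta\},\qquad S=\Big\lceil\frac{144\,\eta\,(4+\log(1/\eta))}{\delta^2}\Big\rceil,\qquad J=\lceil8/\delta^2\rceil. \label{eq:param}
\end{align}
For $0\le j\le J$, let $m_{0,j}$ be the average of $X_j(x_0;\xi)$ over $\lceil S/\eta\rceil$ fresh samples. At step $t\ge1$ we draw one fresh batch $B_t$ of size $S$, shared by all $j$, and update
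\begin{align}
m_{t,j}=(1-\beta_j)m_{t-1,j}+\frac1S\sum_{\xi\in B_t}\big[X_j(x_t;\xi)-(1-\beta_j)X_j(x_{t-1};\xi)\big]. \label{eq:rec}
\end{align}
Each frequency forgets its past at the rate at which it can change.

Let $\fL$ be the set of $1$-Lipschitz functions $\psi:[-1,1]\to[-1,1]$. For a Lipschitz function with cosine series $\psi=\sum_jc_je_j$, define
\[
\big(\hat E^0_t[\psi],\hat E^1_t[\psi]\big)=\sum_{j\le J}c_j\,m_{t,j}\in\R\times\R^d .
\]
This estimates $\E[\psi(r)(1,\nabla r)]$ at $x_t$. To estimate $P_t$, take a law $P$ on $[-1,1]$ that minimizes $\sup_{\psi\in\fL}|\int\psi\,dP-\hat E^0_t[\psi]|$. With $m=\lceil2/\delta\rceil$, let $\hat z_i$ be its $(i/m)$-quantile, and let $\hat P_t$ be uniform on $\hat z_1,\dots,\hat z_m$.

Each step minimizes one of two convex models over a ball.

\paragraph{Option I (any penalty).} Draw $n$ fresh samples. Let $\tilde P_{t,h}$ be the empirical law of $r(x_t;\xi)+\inner{\nabla r(x_t;\xi)}{h}$ on these samples, and put
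\begin{align}
\hat M_t(h)=\inner{\nabla\ell(x_t;\xi_0)}{h}+\sup_\sigma\big\{\fR_\sigma(\hat P_t)+\fR_\sigma(\tilde P_{t,h})-\fR_\sigma(\tilde P_{t,0})-V(\sigma)\big\}. \label{eq:modelI}
\end{align}

\paragraph{Option II (stable penalty).} Let $\hat y$ maximize $\frac1m\sum_i\hat y_i\hat z_i-V(\hat y)$ over vectors in $[0,\Lambda]^m$ with mean $1$. Here a vector stands for the uniform law on its entries. Let $\psi_t$ interpolate the points $(\hat z_i,\hat y_i)$ linearly and be constant beyond them; Lemma \ref{lem:response} shows that this is well defined. Put
\begin{align}
\hat M_t(h)=\inner{v_t}{h},\qquad v_t=\nabla\ell(x_t;\xi_0)+\hat E^1_t[\psi_t]. \label{eq:modelII}
\end{align}

\begin{algorithm}[ht]
\caption{SRLD}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input} step length $\eta$, accuracy $\delta$, number of steps $K$, batch size $n$ for Option I
\STATE set $x_0=0$ and fix the reference sample $\xi_0$
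\FOR{$t=0,\dots,K-1$}
\STATE compute $m_{t,j}$ for $j\le J$, using (\ref{eq:rec}) if $t\ge1$, and fit $\hat P_t$
\STATE form $\hat M_t$ by (\ref{eq:modelI}) or (\ref{eq:modelII})
\STATE $x_{t+1}=x_t+h_t$, where $h_t$ minimizes $\hat M_t$ over $\|h\|\le\eta$
\ENDFOR
\STATE \textbf{Output} $\hat x=x_t$ for a uniformly random $t\in\{0,\dots,K-1\}$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}
Throughout, $0<\eps\le1/2$. The first result needs no regularity of $V$.

\begin{thm}\label{thm:general}
Let Assumptions \ref{asm:gap}--\ref{asm:law} hold. Run Option I with
\[
\eta=\frac{\eps}{10},\qquad\delta=\frac{\eta^2}{6\Lambda},\qquad K=\Big\lceil\frac{\Delta}{\eta^2}\Big\rceil,\qquad n=\Big\lceil C\frac{\Lambda^2}{\eta^2}\log\frac\Lambda\eta\Big\rceil,
\]
where $C$ is a large enough absolute constant. Then $\E\|\nabla\Phi_{1/2}(\hat x)\|\le\eps$, and the number of queries is
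\[
\fO\big(\Lambda^2(\Delta\eps^{-5}+\eps^{-4})\log(\Lambda/\eps)\big).
\]
\end{thm}

\begin{thm}\label{thm:stable}
Let Assumptions \ref{asm:gap}--\ref{asm:law} hold and let $V$ be $(p,\kappa)$-stable. Run Option II with $\eta=\eps/(4\kappa)$, $\delta=(\eps/(60\kappa))^p$ and $K=\lceil4\Delta/(\eta\eps)\rceil$. Then $\E\|\nabla\Phi(\hat x)\|\le\eps$, and the number of queries is
\[
\fO\big(\kappa^{2p}(\Delta\eps^{-2p-1}+\eps^{-2p})\log(\kappa/\eps)\big).
\]
\end{thm}

For a spectrum $\sigma$, let $\fY_\sigma\subseteq\fY$ be the closed convex set whose support function is $\fR_\sigma$.

\begin{cor}\label{cor:spectral}
Let $0<\mu\le1$. The following penalties are $(1,2/\mu)$-stable:
\begin{enumerate}
\item[(a)] $V(y)=\frac\mu2\E(y-1)^2$ on $\fY_\sigma$ and $V=\infty$ elsewhere, for any spectrum $\sigma$;
\item[(b)] $V(y)=\E f(y)$, for any continuous $\mu$-strongly convex $f:[0,\Lambda]\to[0,\infty)$.
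\end{enumerate}
Under Assumptions \ref{asm:gap} and \ref{asm:loss}, SRLD therefore needs $\tilde\fO(\mu^{-2}(\Delta\eps^{-3}+\eps^{-2}))$ queries for them.
\end{cor}

\subsection{Optimality}
The $\chi^2$ penalty $2\E(y-1)^2$ has curvature exactly $4$, and it admits the exponent $3$. The next theorem shows that an arbitrarily small change of curvature can produce any exponent up to $5$.

\begin{thm}\label{thm:lower}
Let $p\in[1,2]$, $\vartheta\in(0,1]$ and $\Lambda=2$. There are constants $c,\eps_0>0$ and a law-invariant, $(p,1)$-stable penalty $V$, which is $(4-\vartheta)$-strongly convex and $(4+\vartheta)$-smooth in $L^2$, with the following property. For all $\eps\le\eps_0$ and $\Delta\in[1,1/\eps]$ there is a dimension $d$ such that, for every randomized algorithm making at most
\[
c\,\Delta\,\eps^{-(2p+1)}\log^{-55}(1/\eps)
\]
queries, some loss and data distribution satisfying Assumptions \ref{asm:gap} and \ref{asm:loss} give
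\[
\Pr\Big(\min\big\{\|\nabla\Phi(\hat x)\|,\|\nabla\Phi_{1/2}(\hat x)\|\big\}\ge4\eps\Big)\ge\frac12 .
\]
\end{thm}

Thus Theorem \ref{thm:stable} has the optimal exponent for every $p$. The case $p=2$ shows that Theorem \ref{thm:general} does too, even among smooth and strongly convex penalties.

\section{Sketch of Proofs}\label{sec:sketch}

\paragraph{Upper bounds.} The recursion (\ref{eq:rec}) keeps the mean squared error at frequency $j$ below $\fO(\beta_j/S)$. Lipschitz test functions weight this error by $\bar j^{-2}$, and $\sum_j\beta_j\bar j^{-2}=\fO(\eta\log(1/\eta))$. So $\tilde\fO(\delta^{-2})$ queries per unit of path length track the whole law to accuracy $\delta$. Up to a logarithm, this is what the same recursion spends on a single mean. The path has length about $\Delta/\eps$.

A general penalty requires risk values to accuracy $\eps^2$, so $\delta\approx\eps^2$. A stable penalty requires the loss to accuracy $\eps$ in $L^p$, which follows from $\delta\approx\eps^p$.

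\paragraph{Lower bound.} Suppose that the law of the loss has separated atoms. Moving mass $\eps^p$ between two of them changes the loss by about $\eps$ in $L^p$, so a stable adversary is allowed to respond by $\eps$. A functional that always responded so strongly would not be smooth, because an $\eps^p$-shift of all losses would trigger it too. We switch the response off unless almost no mass lies between the atoms. This restores smoothness.

We then build a chain of about $\Delta/\eps$ stages. Each stage stores $k\approx\log(1/\eps)$ secret signs as biases of size about $\eps^p$ in the masses of the atoms. The next stage opens only when $k$ visible coordinates agree well with the secret. The true gradient drives these coordinates to the secret, so there is no stationary point along the way. An algorithm cannot guess the secret and needs about $\eps^{-2p}$ queries to learn it.

\section{Conclusion}\label{sec:concl}

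Nonconvex DRO with a law-invariant penalty and bounded weights has query complexity $\tilde\Theta(\eps^{-5})$, with or without strong concavity. Stability of the best response in $L^p$ lowers the exponent to exactly $2p+1$, and stability in $L^1$ recovers the rate of SREDA.

The bounds differ by a power of $\log(1/\eps)$, and we have not shown that the dependence on $\Lambda$ or $\kappa$ is optimal. The hard penalty is built for the purpose; we do not know whether a strongly convex penalty in common use has exponent above $3$. Ambiguity sets with unbounded weights also remain open.

\appendix
\section*{Supplementary Materials}
Appendix \ref{app:tools} lists standard facts and proves Lemma \ref{lem:basic}. Appendix \ref{app:est} analyzes the estimators. Appendices \ref{app:general} and \ref{app:stable} prove the upper bounds, and Appendix \ref{app:lower} proves the lower bound. In the upper bounds we condition on $\xi_0$.

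\section{Technical Tools}\label{app:tools}

\begin{lem}[\cite{fs,ru}]\label{lem:quantile}
Let $Y,Z\in L^2$ on an atomless probability space. There is a uniform variable $U$ with $Z=Q_Z(U)$. The maximum of $\E[Y'Z]$ over all $Y'$ with the law of $Y$ is $\int_0^1Q_YQ_Z$. If $Z$ is bounded and $\alpha\in[0,1]$, then
\[
\int_{1-\alpha}^1Q_Z=\min_{\nu\in\R}\{\alpha\nu+\E(Z-\nu)_+\},
\]
and $\nu$ is a minimizer exactly when $\Pr(Z>\nu)\le\alpha\le\Pr(Z\ge\nu)$.
\end{lem}

\begin{lem}[\cite{massart,blm}]\label{lem:emp}
Let $\tilde\E$ be the average over $n$ i.i.d.\ samples.
\begin{enumerate}
\item[(a)] The expected uniform distance between the empirical and the true distribution function of a real variable is at most $C/\sqrt n$.
\item[(b)] Let $\|a(\xi)\|\le1$, and let each $\varphi_\xi$ be $1$-Lipschitz with $\varphi_\xi(0)=0$. Then $\sup_{\|h\|\le\eta}|(\tilde\E-\E)\varphi_\xi(\inner{a(\xi)}{h})|$ has mean at most $4\eta/\sqrt n$. It is sub-Gaussian about its mean with variance proxy $\eta^2/n$.
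\end{enumerate}
\end{lem}
Part (b) combines symmetrization, the contraction principle and the bounded differences inequality.

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Each map $Z\mapsto\E[yZ]-V(y)$ with $V(y)<\infty$ is affine and monotone, and it commutes with adding constants. Each map $x\mapsto\E[y\ell(x;\xi)]+\frac12\|x\|^2$ is convex. Taking suprema and applying Lemma \ref{lem:quantile} gives (a).

For (b), note that $y_x=y_{r(x;\cdot)}$. Hence $\|y_x-y_{x'}\|_1\le\kappa\|x-x'\|$. Put $G(x)=\E[y_x\nabla\ell(x;\xi)]$. Since $\E(y_x-y_{x'})=0$,
\[
G(x)-G(x')=\E\big[y_x(\nabla\ell(x;\xi)-\nabla\ell(x';\xi))\big]+\E\big[(y_x-y_{x'})\nabla r(x';\xi)\big].
\]
So $G$ is $(1+\kappa)$-Lipschitz. Using the weight $y_x$ at the point $x'$ gives $\Phi(x')\ge\Phi(x)+\inner{G(x)}{x'-x}-\frac12\|x'-x\|^2$. The same inequality with $x,x'$ exchanged shows that $G=\nabla\Phi$. Finally, $\nabla\Phi(\bar x)=2(x-\bar x)$, so $\|\nabla\Phi(x)\|\le(3+\kappa)\|x-\bar x\|$.
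\end{proof}

\section{Some Results on the Estimators}\label{app:est}

Define
\[
\err_t=\sup_{\psi\in\fL}\Big\|\big(\hat E_t^0[\psi],\hat E_t^1[\psi]\big)-\E_\xi\big[\psi(r(x_t;\xi))(1,\nabla r(x_t;\xi))\big]\Big\|.
\]

\begin{lem}\label{lem:track}
Suppose that each $x_t$ is chosen before $B_t$ is drawn and that $\|x_t-x_{t-1}\|\le\eta$. Then $\E\,\err_t\le\delta$ and $\E W_1(\hat P_t,P_t)\le3\delta$ for all $t$.
\end{lem}
\begin{proof}
We have $\|X_j\|\le\sqrt2$, and $X_j$ is Lipschitz in $x$ with constant $j\pi/\sqrt2+2\le4.3\bar j$. A summand of (\ref{eq:rec}) equals
\[
\beta_jX_j(x_t;\xi)+(1-\beta_j)\big(X_j(x_t;\xi)-X_j(x_{t-1};\xi)\big).
\]
Its norm is at most $6\beta_j$, because either $\beta_j=1$ or $\beta_j=\bar j\eta$.

Let $D_{t,j}=m_{t,j}-\E_\xi X_j(x_t;\xi)$. Given the past, $D_{t,j}-(1-\beta_j)D_{t-1,j}$ is a centered average of $S$ independent such summands. Thus
\[
\E\|D_{t,j}\|^2\le(1-\beta_j)^2\,\E\|D_{t-1,j}\|^2+36\beta_j^2/S .
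\]
Initially $\E\|D_{0,j}\|^2\le2\eta/S$. Since $(1-\beta_j)^2+\beta_j\le1$, induction gives $\E\|D_{t,j}\|^2\le36\beta_j/S$ for $j\le J$. For $j>J$ put $m_{t,j}=0$, so that $\|D_{t,j}\|^2\le2$.

Let $\psi=\sum_jc_je_j\in\fL$. Then $|c_0|\le1$, and Bessel's inequality for $\psi'$ gives $\sum_{j\ge1}(j\pi/2)^2c_j^2\le2$. Hence $\sum_j\bar j^2c_j^2\le2$, and the series converges uniformly. By the Cauchy--Schwarz inequality, $\err_t^2\le2\sum_j\|D_{t,j}\|^2/\bar j^2$. Splitting the sum at $j=1/\eta$ shows that $\sum_j\beta_j/\bar j^2\le\eta(4+\log(1/\eta))$. Therefore
\[
\E\,\err_t^2\le\frac{72\,\eta\,(4+\log(1/\eta))}{S}+\frac4J\le\delta^2 .
\]

On $[-1,1]$, the distance $W_1$ is the supremum of the difference of integrals over $\fL$. The law $P_t$ is a candidate in the fit of $P$, so $W_1(P,P_t)\le2\,\err_t$. Passing to $m$ quantiles adds at most $2/m\le\delta$.
\end{proof}

The next lemma shows that a batch estimates the \emph{change} of a spectral risk with an error proportional to the step length.

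\begin{lem}\label{lem:inc}
Fix $x$ and let $Z_h=r(x;\xi)+\inner{\nabla r(x;\xi)}{h}$. Let $\tilde P_h$ be its empirical law on $n$ fresh samples. For $\eta\le1/2$,
\[
\E\sup_{\sigma,\ \|h\|\le\eta}\big|\fR_\sigma(\tilde P_h)-\fR_\sigma(\tilde P_0)-\fR_\sigma(Z_h)+\fR_\sigma(Z_0)\big|\le C\Lambda\eta\sqrt{\frac{\log(n/\eta)}n}.
\]
\end{lem}
\begin{proof}
Put $I_h(\alpha)=\int_{1-\alpha}^1(Q_{Z_h}-Q_{Z_0})$, and let $\tilde I_h$ be its empirical version. Since $\sigma=\int_0^\Lambda\mathbf 1\{\sigma>c\}\,dc$, the supremum in the lemma is at most $\Lambda\sup_{\alpha,h}|\tilde I_h(\alpha)-I_h(\alpha)|$.

Let $D$ be the uniform distance between the empirical and the true distribution function of $Z_0$. Define
\[
f_{\nu,h}=(Z_h-\nu)_+-(Z_0-\nu)_+,\qquad D'=\sup_{|\nu|\le2,\ \|h\|\le\eta}|(\tilde\E-\E)f_{\nu,h}| .
\]
Fix $\alpha$. Let $\nu_0\in[-1,1]$ be a minimizer in Lemma \ref{lem:quantile} for $\tilde P_0$ at level $\alpha$. By the characterization of minimizers, $\nu_0$ is also a minimizer for $Z_0$ at some level $\alpha'$ with $|\alpha'-\alpha|\le D$.

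Since $|Z_h-Z_0|\le\eta$, we have $\Pr(Z_h>\nu_0+\eta)\le\alpha'\le\Pr(Z_h\ge\nu_0-\eta)$. So the problem for $Z_h$ at level $\alpha'$ has a minimizer within $\eta$ of $\nu_0$, and
\[
I_h(\alpha')=\min_{|\nu-\nu_0|\le\eta}\Big\{\int_{\nu_0}^{\nu}\big(\alpha'-\Pr(Z_0>z)\big)dz+\E f_{\nu,h}\Big\}.
\]
The same formula holds for $\tilde I_h(\alpha)$, with $\alpha$ and the empirical law. Hence $|\tilde I_h(\alpha)-I_h(\alpha')|\le2\eta D+D'$. The function $I_h$ is $\eta$-Lipschitz, because $|Q_{Z_h}-Q_{Z_0}|\le\eta$. We conclude that $|\tilde I_h(\alpha)-I_h(\alpha)|\le3\eta D+D'$.

Lemma \ref{lem:emp}(a) bounds $\E D$. For each fixed $\nu$, Lemma \ref{lem:emp}(b) applies to $f_{\nu,h}$. This function is $1$-Lipschitz in $\nu$. The sub-Gaussian maximal inequality over a grid of mesh $\eta/\sqrt n$ in $[-2,2]$ then gives $\E D'\le C\eta\sqrt{\log(n/\eta)/n}$.
\end{proof}

\begin{lem}\label{lem:response}
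Let $V$ be $(p,\kappa)$-stable. Then $\psi_t$ is well defined and $\kappa$-Lipschitz, with $0\le\psi_t\le3\kappa$. For $Z=r(x_t;\cdot)$,
\[
\|\psi_t(Z)-y_Z\|_p\le4\kappa\,W_1(\hat P_t,P_t)^{1/p}.
\]
\end{lem}
\begin{proof}
Write $Z=Q_Z(U)$ with $U$ uniform. Let $\hat Z=\hat z_i$ on the cell $\{(i-1)/m<U\le i/m\}$. This is the monotone coupling, so $\|Z-\hat Z\|_1=W_1(\hat P_t,P_t)$.

The maximizer $y_{\hat Z}$ is constant on each cell. Otherwise, rearranging it inside a cell would give a second maximizer. Its values therefore form the unique solution $\hat y$ of the finite problem in Option II.

Now exchange the values of $\hat Z$ on cells $i$ and $l$. By law invariance and uniqueness, this exchanges $\hat y_i$ and $\hat y_l$. Stability then gives $|\hat y_i-\hat y_l|\le\kappa|\hat z_i-\hat z_l|$. So $\psi_t$ is well defined and $\kappa$-Lipschitz. The mean of $\hat y$ is $1$, so $\psi_t\le1+2\kappa\le3\kappa$.

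Since $y_{\hat Z}=\psi_t(\hat Z)$, we get $\|\psi_t(Z)-y_Z\|_p\le2\kappa\|Z-\hat Z\|_p$. Finally, $|Z-\hat Z|\le2$ implies $\|Z-\hat Z\|_p\le2\|Z-\hat Z\|_1^{1/p}$.
\end{proof}

\section{The Proof of Theorem \ref{thm:general}}\label{app:general}

Let $M_t(h)=\rho\big(\ell(x_t;\cdot)+\inner{\nabla\ell(x_t;\cdot)}{h}\big)$. By Lemma \ref{lem:basic}(a) and smoothness of the loss, $M_t$ is convex and $|M_t(h)-\Phi(x_t+h)|\le\frac12\|h\|^2$. Put
\[
\zeta_t=\sup_{\|h\|\le\eta}\big|\ell(x_t;\xi_0)+\hat M_t(h)-M_t(h)\big| .
\]
We have $|\fR_\sigma(\hat P_t)-\fR_\sigma(P_t)|\le\Lambda W_1(\hat P_t,P_t)$ for every $\sigma$. Comparing (\ref{eq:modelI}) with the formula for $\rho$ in Lemma \ref{lem:basic}(a), and using Lemmas \ref{lem:track} and \ref{lem:inc}, we obtain
\[
\E\zeta_t\le3\Lambda\delta+C\Lambda\eta\sqrt{\log(n/\eta)/n}\le\eta^2 .
\]

Let $D_t=\|\bar x_t-x_t\|$. The function $\Phi+\|\cdot-x_t\|^2$ is $1$-strongly convex, so $\Phi(\bar x_t)\le\Phi(x_t)-\frac32D_t^2$. Hence $M_t(\bar x_t-x_t)\le\Phi(x_t)-D_t^2$.

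If $D_t\ge\eta$, convexity along the segment to $\bar x_t-x_t$ gives $\min_{\|h\|\le\eta}M_t(h)\le\Phi(x_t)-\eta D_t$. If $D_t<\eta$, we use $h=0$. In both cases the minimum is at most $\Phi(x_t)-\eta D_t+\eta^2$. Therefore
\[
\Phi(x_{t+1})\le M_t(h_t)+\tfrac12\eta^2\le\Phi(x_t)-\eta D_t+\tfrac32\eta^2+2\zeta_t .
\]
Summing over $t$ and taking expectations yields
\[
\E\|\nabla\Phi_{1/2}(\hat x)\|=\frac2K\sum_{t<K}\E D_t\le2\Big(\frac{\Delta}{K\eta}+\frac72\eta\Big)\le9\eta\le\eps .
\]
The method makes at most $\lceil S/\eta\rceil+K(2S+n+1)$ queries, and $S=\fO(\Lambda^2\eps^{-3}\log(1/\eps))$. This gives the stated bound. \qed

\section{The Proofs of Theorem \ref{thm:stable} and Corollary \ref{cor:spectral}}\label{app:stable}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Let $Z=r(x_t;\cdot)$. Lemma \ref{lem:basic}(b) gives $\nabla\Phi(x_t)=\nabla\ell(x_t;\xi_0)+\E[y_Z\nabla r(x_t;\xi)]$. By Lemma \ref{lem:response}, $\psi_t/(3\kappa)\in\fL$. The quantity $\err_t$ is a supremum over $\fL$, so it controls $\psi_t$ even though $\psi_t$ depends on the samples. Thus
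\[
\|v_t-\nabla\Phi(x_t)\|\le3\kappa\,\err_t+4\kappa\,W_1(\hat P_t,P_t)^{1/p}.
\]
By Lemma \ref{lem:track} and Jensen's inequality, the expectation is at most $15\kappa\delta^{1/p}=\eps/4$.

We have $\inner{v_t}{h_t}=-\eta\|v_t\|$, and $\nabla\Phi$ is $2\kappa$-Lipschitz. Hence
\[
\Phi(x_{t+1})\le\Phi(x_t)-\eta\|\nabla\Phi(x_t)\|+2\eta\|v_t-\nabla\Phi(x_t)\|+\kappa\eta^2 .
\]
Summing gives $\E\|\nabla\Phi(\hat x)\|\le\Delta/(K\eta)+\eps/2+\kappa\eta\le\eps$. The number of queries is at most $\lceil S/\eta\rceil+K(2S+1)=\fO\big((1+\Delta/\eps)\delta^{-2}\log(1/\eta)\big)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spectral}]
(a) The maximizer $y_Z$ is the $L^2$ projection of $X=Z/\mu$ onto $\fY_\sigma$. By Moreau's decomposition, $y_Z=X-TX$, where $TX$ minimizes $\fR_\sigma(W)+\frac12\|W-X\|_2^2$. In particular, $TX$ is bounded and $\E\,TX=\E X-1$.

For bounded $W\ge c$ we have $\fR_\sigma(W)=c+\int_c^\infty g(\Pr(W>z))\,dz$, where $g(\alpha)=\int_{1-\alpha}^1\sigma$ is concave. It follows that
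\[
\fR_\sigma(W\wedge W')+\fR_\sigma(W\vee W')\le\fR_\sigma(W)+\fR_\sigma(W').
\]
Let $X\le X'$, $W=TX$ and $W'=TX'$. Replacing $(W,W')$ by $(W\wedge W',W\vee W')$ also does not increase $\|W-X\|_2^2+\|W'-X'\|_2^2$. By uniqueness of the minimizers, $W\le W'$. So $T$ preserves order.

We now use the argument of Crandall and Tartar \cite{ct}. For any bounded $X,X'$,
\[
\E(TX-TX')_+\le\E\big[T(X\vee X')-TX'\big]=\E(X-X')_+ .
\]
Hence $T$ is nonexpansive in $L^1$, and $\|y_Z-y_{Z'}\|_1\le\frac2\mu\|Z-Z'\|_1$.

(b) Here $y_Z=(f^*)'(Z-\nu)$, where $\nu$ makes the mean equal to $1$. The function $(f^*)'$ is nondecreasing and $1/\mu$-Lipschitz. Let $\nu'$ be the multiplier for $Z'$, and assume by symmetry that $\nu\ge\nu'$. Then $(y_Z-y_{Z'})_+\le(Z-Z')_+/\mu$. Since $y_Z-y_{Z'}$ has mean zero, its $L^1$ norm is twice that of its positive part.
\end{proof}

\section{The Proof of Theorem \ref{thm:lower}}\label{app:lower}

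The auxiliary notation of this appendix is independent of Section \ref{sec:main}. Fix the following $C^\infty$ functions on $\R$.
\begin{itemize}
\item $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$. We put $\chi=1-\Gamma$.
\item $\theta(v)=\int_0^v\chi(|v'|/2)\,dv'$. It is odd and nondecreasing, equals $v$ on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $|\theta|\le2$.
\item $\phi$ is odd, vanishes outside $(-2,2)$, equals $v$ on $[-\frac12,\frac12]$, and has $\phi(1)=1$ and $\phi'(1)=0$.
\end{itemize}
Let $k_0$ be large, depending only on $\vartheta$. For each integer $k\ge k_0$ put
\[
\lambda=e^{-k/400},\qquad\beta=\lambda^p,\qquad h=k^{-3},\qquad\gamma=k^{-10}.
\]
Then $\lambda^2\le\beta\le\lambda\le1/8$. We suppress the index $k$ on these quantities.

\subsection{The penalty}
For each $k\ge k_0$, $\iota\in\{0,1\}$ and $j\le k$, choose a \emph{window} $[c_{\iota,j}-2h,c_{\iota,j}+2h]\subset(0,\frac12)$. The total length over all $k$ is $8\sum_{k\ge k_0}k^{-2}$, so all windows can be taken pairwise disjoint. Define
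\[
g_{j,1}(v)=\frac{2k}\lambda\,\phi\Big(\frac{|v|-c_{0,j}}h\Big),\quad
g_{j,2}(v)=\frac{2k}\beta\,\phi\Big(\frac{|v|-c_{1,j}}h\Big),\quad
g_{j,3}(v)=\frac{2k}\beta\,\phi'\Big(\frac{|v|-c_{1,j}}h\Big)^2,
\]
and for $Z\in L^2$ let
\[
N_k(Z)=-\frac{\lambda^2}k\sum_{j=1}^k\theta\big(\E g_{j,1}(Z)\big)\,\theta\big(\E g_{j,2}(Z)\big)\,\chi\big(\E g_{j,3}(Z)\big).
\]
The second factor detects a bias of size $\beta$. The third is the switch described in Section \ref{sec:sketch}.

\begin{lem}\label{lem:smooth}
For $q\in\{p,2\}$ and all $Z,Z'\in L^2$,
\[
\|\nabla N_k(Z)\|_\infty\le Ck^4,\qquad\|\nabla N_k(Z)-\nabla N_k(Z')\|_q\le Ck^8\|Z-Z'\|_q .
\]
\end{lem}
\begin{proof}
It suffices to treat one term $\lambda^2\Psi(\E g_1(Z),\E g_2(Z),\E g_3(Z))$, where $\Psi(a)=\theta(a_1)\theta(a_2)\chi(a_3)$. The first two derivatives of $\Psi$ are bounded. The gradient of the term is $\lambda^2\sum_i\partial_i\Psi\,g_i'(Z)$. We have $|g_i'|\le Ck^4/\beta$ and $|g_i''|\le Ck^7/\beta$. Since $\lambda^2\le\beta$, the first claim follows.

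Along a line with direction $Y$, the pointwise derivative of this gradient is
\begin{align}
\lambda^2\sum_i\partial_i\Psi\,g_i''(Z)\,Y+\lambda^2\sum_{i,l}\partial_{il}\Psi\,g_i'(Z)\,\E[g_l'(Z)Y]. \label{eq:hess}
\end{align}
The first part has $L^q$ norm at most $Ck^7\|Y\|_q$. The second vanishes unless $\E g_3(Z)\le1$, so assume this.

The bounded variable $X=\phi'((|Z|-c_{1,j})/h)$ then satisfies $\E X^2\le\beta$. Let $p'\in[2,\infty]$ be conjugate to $p$. We get $\|X\|_{p'}\le C\beta^{1/p'}$. For $i=2,3$ we have $|g_i'(Z)|\le Ck^4|X|/\beta$, and hence
\[
\|g_i'(Z)\|_{p'}\le Ck^4\beta^{-1/p}=Ck^4/\lambda .
\]
For $i=1$ this bound holds pointwise. Both $q$ and its conjugate are at most $p'$. By H\"older's inequality, the second part of (\ref{eq:hess}) has $L^q$ norm at most $Ck^8\|Y\|_q$. Integrating along the segment from $Z$ to $Z'$ proves the second claim.
\end{proof}

On the Hilbert space $L^2_0$ of mean-zero variables, define
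\[
N(W)=\sum_{k\ge k_0}k^{-10}N_k(W),\qquad H(W)=\tfrac18\E W^2+N(W).
\]
Gradients in $L^2_0$ are obtained by centering, which at most doubles each norm. By Lemma \ref{lem:smooth}, for large $k_0$ we have $\|\nabla N\|_\infty\le\vartheta/20$, and $\nabla N$ is $\vartheta/20$-Lipschitz in both $L^2$ and $L^p$. So $H$ is $(\frac14-\frac\vartheta{20})$-strongly convex and $(\frac14+\frac\vartheta{20})$-smooth.

Our penalty is $V(y)=H^*(y-1)$, where $H^*$ is the convex conjugate on $L^2_0$. By duality it is $(4-\vartheta)$-strongly convex and $(4+\vartheta)$-smooth. It is nonnegative because $H(0)=0$. By Lemma \ref{lem:quantile} it is law invariant, and it is the same function of laws on every atomless space.

Let $|Z|\le1$ and $W=Z-\E Z$. Then $\|\nabla H(W)\|_\infty\le\frac12+\frac1{20}$, so $1+\nabla H(W)\in\fY$. The Fenchel--Young inequality and its equality case give
\begin{align}
y_Z=1+\nabla H(W),\qquad\rho(Z)=\E Z+H(W). \label{eq:rho}
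\end{align}
Thus $\|y_Z-y_{Z'}\|_p\le2(\frac14+\frac1{20})\|Z-Z'\|_p$, and $V$ is $(p,1)$-stable.

\subsection{The losses}
Given $\eps$, let $k$ be the largest integer with $k^{-11}e^{-k/400}\ge16\eps$. We take $\eps_0$ small enough that $k\ge k_0$. Then
\begin{align}
k\le400\log(1/\eps),\qquad\lambda\le Ck^{11}\eps,\qquad\frac{\gamma\lambda}{2k}\ge8\eps . \label{eq:k}
\end{align}
Put $T=\lceil\Delta/\lambda\rceil$, which is at most $\lambda^{-3}$ for large $k$. Put $R=C_0/\lambda$ and $A=C_1R\sqrt T$, where $C_0,C_1$ are large absolute constants.

An instance is indexed by sign vectors $s_0,\dots,s_{T-1}\in\{\pm1\}^k$ and orthonormal vectors $U_1,\dots,U_T\in\R^D$. Write $x=\lambda(w,u)$ with $w\in\R^D$ and $u\in\R^k$, and set
\[
z_i=\inner{U_i}{\varrho(w)},\qquad\varrho(w)=w\,\chi\big(\|w\|/(2A)\big).
\]
The map $\varrho$ is the identity for $\|w\|\le A$, and its norm is at most $2A$. Its first and second derivatives are bounded by $C$ and $C/A$. For $0\le t<T$ define
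\[
a_t(u)=\frac1k\sum_{j=1}^ks_{t,j}\theta(u_j),\qquad
\pi_t(z)=\Gamma\Big(\frac{z_t}{2R}\Big)\,\chi\Big(\sum_{i>t}\Gamma(z_i/R)^2\Big),
\]
where the first factor of $\pi_0$ is replaced by $1$.

If $\pi_i\ne0$ for some $i>t$, then $z_i>R$, so $\pi_t=0$. Wherever $\pi_t$ vanishes, so do all its derivatives. Hence \emph{at each point at most one $\pi_t$ contributes to any value or derivative}. The sum inside $\chi$ has Hessian at most $C/R^2$. Where this sum is at most $1$, its gradient has norm at most $C/R$. Therefore
\begin{align}
\|\nabla\pi_t\|\le C/R,\qquad\|\nabla^2\pi_t\|\le C/R^2 . \label{eq:pi}
\end{align}

A sample is $\xi=(\tau,\iota,j,b_0,\dots,b_{T-1})$. The entries $\tau\in\{\pm1\}$, $\iota\in\{0,1\}$ and $j\in\{1,\dots,k\}$ are independent and uniform. Given them, the $b_t\in\{\pm1,\pm2\}$ are independent, with
\[
\Pr(b_t=b)=\tfrac14\big(1+\beta s_{t,j}\,e(b)\big),\qquad e(\pm1)=\pm2,\quad e(\pm2)=\mp1 .
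\]
For either value of $s_{t,j}$ we have $\E b_t=0$ and $\E b_t^2=5/2$. Let
\[
r(x;\xi)=\begin{cases}\tau\big(c_{0,j}+\frac h4\,\theta(4\lambda u_j)\big),&\iota=0,\\[2pt]
\tau\big(c_{1,j}+h\sum_tb_t\pi_t(z)\big),&\iota=1.\end{cases}
\]
Then $\E r=0$, and $|r|$ lies in the window $(\iota,j)$ of scale $k$. As a function of $(z,u)$, the second moment $\E r^2$ does not depend on the signs $s_t$.

Let $\Upsilon(v)=\int_0^v\Gamma(|v'|)\chi(v'/(4R))\,dv'$. It vanishes on $[-\frac12,\frac12]$ and is at most $4R$. Its derivative lies in $[0,1]$ and equals $1$ on $(-\infty,-1]\cup[1,2R]$. Define
\begin{align}
F_0(z,u)&=\frac{\|u\|^2}{4k}-\sum_{i=1}^T\Upsilon(z_i)-\sum_{t=0}^{T-1}\pi_t(z)\,\Gamma(a_t(u))\,\big(2+\theta(z_{t+1})\big), \label{eq:F0}\\
\ell(x;\xi)&=\gamma\lambda^2\Big(F_0(z,u)+\frac{\|w\|^2}{16R}\Big)-\frac18\E\, r(x;\cdot)^2+r(x;\xi). \nonumber
\end{align}
We call term $t$ of the last sum in (\ref{eq:F0}) \emph{gate $t$}.

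\begin{lem}\label{lem:value}
There is a smooth $\omega:[0,1]\to[-2,2]$ with $\omega(0)=0$, $\omega(1)=1$ and $|\omega'|\le C/\lambda$ such that
\[
\Phi(x)=\gamma\lambda^2\Big(F(z,u)+\frac{\|w\|^2}{16R}\Big),\qquad F=F_0-\sum_t\omega(\pi_t(z))\,a_t(u).
\]
The instance satisfies Assumptions \ref{asm:gap} and \ref{asm:loss}.
\end{lem}
\begin{proof}
By (\ref{eq:rho}), $\rho(r)=\frac18\E r^2+N(r)$. The windows of other scales carry no mass, so $N(r)=\gamma N_k(r)$. Let $t$ be the only index for which $\pi_t(z)$ may be nonzero, and put $v=\pi_t(z)$. Each pair $(\iota,j)$ has probability $1/(2k)$. Since $\phi$ and $e$ are odd,
\[
\E g_{j,1}(r)=\frac{\theta(4\lambda u_j)}{4\lambda},\qquad
\E g_{j,2}(r)=s_{t,j}\Big(\phi(v)-\frac{\phi(2v)}2\Big),\qquad
\E g_{j,3}(r)=\frac{\phi'(v)^2+\phi'(2v)^2}{2\beta}.
\]
The first expression equals $u_j$ if $|u_j|\le1/(4\lambda)$. Otherwise it and $u_j$ have the same sign and absolute value at least $2$. In both cases $\theta(\E g_{j,1}(r))=\theta(u_j)$. The formula for $\Phi$ follows, with
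\[
\omega(v)=\theta\Big(\phi(v)-\frac{\phi(2v)}2\Big)\,\chi\Big(\frac{\phi'(v)^2+\phi'(2v)^2}{2\beta}\Big).
\]
The values at $0$ and $1$ follow from the choice of $\phi$. Where the derivative of $\chi$ is nonzero, $|\phi'(v)|$ and $|\phi'(2v)|$ are at most $\sqrt{2\beta}$. So $|\omega'|\le C\beta^{-1/2}\le C/\lambda$.

We have $F(0,0)=0$ and $F\ge-4RT-8$. The initial gap is therefore at most $C\gamma\lambda T$, which is below $\Delta$ for large $k$.

Next, $\|\nabla_zF_0\|\le C\sqrt T$ and $\|\nabla^2F_0\|\le C$. Since $A\ge\sqrt T$, the first term of $\ell$ has Hessian at most $C\gamma$ as a function of $x$. By (\ref{eq:pi}), $R\lambda\ge1$ and $A\ge R$, the gradient and Hessian of $r$ in $x$ are at most $Ch$. The same then holds for $\E r^2$. Together with $|r|\le\frac12$, this proves Assumption \ref{asm:loss} for large $k$.
\end{proof}

\begin{lem}\label{lem:large}
If $|z_T|<1$, then $\|\nabla\Phi(x)\|\ge\gamma\lambda/(2k)$.
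\end{lem}
\begin{proof}
Put $G(w,u)=F(z,u)+\|w\|^2/(16R)$. We must show that $\|\nabla G\|\ge1/(2k)$. The terms of $\nabla_zF$ that contain some $\nabla\pi_t$ have total norm at most $C/(R\lambda)$. This is at most $\frac12$ for large $C_0$. Hence $\|\nabla_zF\|\le\sqrt T+2$, and
\begin{align}
\partial_{z_i}F\le-\Upsilon'(z_i)-\pi_{i-1}\Gamma(a_{i-1})\theta'(z_i)+\tfrac12 . \label{eq:dz}
\end{align}
If $\|w\|\ge A$, then $\|\nabla_wG\|\ge A/(8R)-C\sqrt T\ge1$ for large $C_1$. So assume $\|w\|<A$. The derivative of $G$ along $U_i$ is then $\partial_{z_i}F+z_i/(8R)$.

Suppose that some $z_i$ lies in $(-\infty,-1]\cup[1,2R]$. By (\ref{eq:dz}), the derivative along $U_i$ is at most $-1+\frac12+\frac14=-\frac14$, and we are done.

Otherwise every $z_i$ lies in $(-1,1)\cup(2R,\infty)$. Let $t$ be the last index with $z_t>2R$, or $t=0$ if there is none. Then $t<T$, $\pi_t=1$ and $|z_{t+1}|<1$. For each $j$,
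\[
-s_{t,j}\,\partial_{u_j}G=\frac{\theta'(u_j)}k\Big(1+\Gamma'(a_t)\big(2+\theta(z_{t+1})\big)\Big)-\frac{s_{t,j}u_j}{2k}\ \ge\ \frac1k\Big(\theta'(u_j)-\frac{s_{t,j}u_j}2\Big).
\]
This is at least $1/(2k)$ whenever $s_{t,j}u_j\le1$. In the remaining case, $s_{t,j}u_j>1$ for all $j$. Then $a_t\ge1$, and (\ref{eq:dz}) shows that the derivative along $U_{t+1}$ is at most $-\frac14$.
\end{proof}

\subsection{The number of queries}
Let $n_0=\lfloor\beta^{-2}\rfloor$. Choose the signs uniformly at random. Independently, choose $(U_1,\dots,U_T)$ as a uniformly random orthonormal frame.

\begin{lem}\label{lem:hide}
Let $D\ge T+64A^2T^2n_0$. For any algorithm making fewer than $Tn_0$ queries, the output satisfies $|z_T|<\frac12$ with probability at least $\frac12$.
\end{lem}
\begin{proof}
Condition on the internal randomness of the algorithm. Count its output as one more query, and pad the sequence to $Tn_0$ queries. Split them into consecutive blocks $0,\dots,T-1$ of length $n_0$.

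Let $\ell^{(t)}$ be obtained from $\ell$ by replacing $z_{t+1},\dots,z_T$ with $0$ and deleting gate $t$. It depends only on $U_1,\dots,U_t$, on $s_0,\dots,s_{t-1}$, and on the entries $(\tau,\iota,j,b_0,\dots,b_t)$ of the sample. Consider the \emph{modified run} in which block $t$ is answered with $\ell^{(t)}$.

Call a query of block $t$ \emph{good} if $a_t(u)<\frac12$ and $|z_i|<\frac12$ for all $i>t$. Near a good query, $\ell=\ell^{(t)}$. So if all queries of the modified run are good, then by induction it coincides with the real run, and the output has $|z_T|<\frac12$. We bound the probability of the two kinds of failure in the modified run.

\emph{Hidden directions.} Given the signs, the samples and $U_1,\dots,U_t$, the queries of block $t$ are fixed. Each $U_i$ with $i>t$ is then uniform on the unit sphere of a subspace of dimension at least $D-T$. Hence $\E z_i^2\le4A^2/(D-T)$. By Markov's inequality and a union bound, the probability that $|z_i|\ge\frac12$ for some such query and index is at most $16A^2T^2n_0/(D-T)\le\frac14$.

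\emph{Gates.} Fix $t$. Condition on the frame, on $s_0,\dots,s_{t-1}$, and on the entries $(\tau,\iota,j,b_0,\dots,b_{t-1})$ of all samples. This fixes the earlier blocks and leaves $s_t$ uniform. Block $t$ can be simulated by adaptively reading the entry $b_t$ of at most $n_0$ samples. Let $\mathcal E_t$ be the event that one of its queries has $a_t(u)\ge\frac12$.

Let $\mathbb Q$ be the law under which the entries read are uniform on $\{\pm1,\pm2\}$ and independent of $s_t$. Under $\mathbb Q$ the queries are independent of $s_t$. Since $|\theta|\le2$, Hoeffding's inequality gives $\mathbb Q(\mathcal E_t)\le n_0e^{-k/32}$.

The true joint law of $s_t$ and the entries read has density $\prod(1+\beta s_{t,j}e(b_t))$ with respect to $\mathbb Q$. The product has one factor for each distinct sample read. Under $\mathbb Q$, given $s_t$ and the earlier entries, each factor has second moment $1+\frac52\beta^2$. The density therefore has second moment at most $\exp(5/2)$. By the Cauchy--Schwarz inequality,
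\[
\Pr(\mathcal E_t)\le4\sqrt{n_0}\,e^{-k/64}\le4\lambda^{-2}e^{-k/64}.
\]
Summing over the $T\le\lambda^{-3}$ blocks gives at most $4e^{k/80-k/64}$. This is below $\frac14$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $D$ as in Lemma \ref{lem:hide} and $d=D+k$. By (\ref{eq:k}) and $2p+1\le5$,
\[
Tn_0\ge\tfrac12\Delta\lambda^{-(2p+1)}>c\,\Delta\,\eps^{-(2p+1)}\log^{-55}(1/\eps)
\]
for a suitable $c>0$. So Lemma \ref{lem:hide} applies to any algorithm within the stated budget. By averaging, its conclusion holds for some fixed choice of the signs and the frame. This instance satisfies the assumptions by Lemma \ref{lem:value}.

With probability at least $\frac12$, Lemma \ref{lem:large} and (\ref{eq:k}) then give $\|\nabla\Phi(\hat x)\|\ge8\eps$. On this event, Lemma \ref{lem:basic}(b) with $\kappa=1$ gives $\|\nabla\Phi_{1/2}(\hat x)\|\ge4\eps$.
\end{proof}

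\end{document}
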